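\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lB}{\lambda_{\mathcal{B}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Simple Regret Analysis of Barycentric Key-term Selection\\ for Conversational Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conversational contextual bandit learns from the rewards of the items it recommends and from a user's answers about key-terms. Wang, Liu, Li and Lui (2023) proved that ConLinUCB-BS, which draws its key-terms from a barycentric spanner, has regret of order $\sqrt{T\log T}$. However, two parts of their proof are heavier than the result requires. First, the design matrix is controlled by a lemma that rests on Freedman's inequality for matrix martingales. Second, this control starts only after a long burn-in period, which is paid for separately. We give a short, self-contained proof that needs neither part. A spanner has only $d$ elements, so it is enough to count how often each one is asked. The shortfall in these counts is smaller than the squared confidence radius, so one inequality bounds the regret of every round. The only tail bound we use is Ville's inequality for scalar supermartingales. We recover the original regret bound with the same leading term and without its additive term.
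\end{abstract}

\section{Introduction}

A recommender system can learn a user's tastes faster if it may ask about topics, or \emph{key-terms}, in addition to recommending items. Conversational contextual bandits model this interaction \citep{zhang2020}. The ConLinUCB-BS algorithm of \citet{wang2023} fits one ridge regression to both kinds of feedback, and draws each key-term uniformly from a barycentric spanner $\cB$. Their main result (their Theorem~3) states that, for $\delta\in(0,\frac14]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\begin{aligned}
R(T)\le{}& 4\sqrt{\frac{2T}{b\lB}}\Bigg(\sqrt{2\log\frac2\delta+d\log\Big(1+\frac{(1+b)T}{\beta d}\Big)}+\sqrt\beta\Bigg)\\
&+\frac{256}{b\lB^2}\log\frac{256d}{\lB^2\delta}+1\,.
\end{aligned}
\end{equation}
Here $d$ is the dimension, $b$ is the rate of conversations, $\beta$ is the ridge parameter, and $\lB$ is the least eigenvalue of the second moment matrix of the spanner.

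Besides the usual confidence bound for ridge regression, the proof of Eq.~\eqref{eq:original} has two costly parts. (a) To show that the least eigenvalue of the design matrix grows linearly, it invokes Lemma~7 of \citet{li2018}. That lemma is derived from the matrix Freedman inequality of \citet{tropp2011}, whose proof in turn uses Lieb's concavity theorem. (b) The growth is guaranteed only after a burn-in period. The horizon is therefore cut in two, and the early rounds produce the second line of Eq.~\eqref{eq:original}.

We remove these parts with two observations.
\begin{itemize}
\item \emph{Counting is enough.} If each of the $d$ key-terms in $\cB$ has been asked at least $N$ times, the design matrix dominates $Nd\lB\bI$. Thus we need to bound only $d$ binomial counts, and no random matrix.
\item \emph{The confidence radius pays for the shortfall.} Let $R_t$ be the regret of round $t$, $\mu_t$ the least eigenvalue, and $\gamma_t$ the radius of the confidence ellipsoid. Counting gives $\mu_t+\gamma_t^2\ge\frac58 b\lB t$ from the first round on. The arm selection rule gives $\mu_tR_t^2\le4\gamma_t^2$, and bounded rewards give $\gamma_t^2R_t^2\le\gamma_t^2$. Adding the last two inequalities yields $R_t^2\le 8\gamma_t^2/(b\lB t)$, and summing $R_t$ gives exactly the first line of Eq.~\eqref{eq:original}.
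\end{itemize}

Our contributions are the following.
\begin{itemize}
\item We prove Eq.~\eqref{eq:original} without matrix concentration and without a burn-in phase. The confidence bound is also proved in full, by a known short argument, so that Ville's inequality is the only tail bound we quote.
\item The same proof gives a stronger statement. The additive term disappears, every $\delta\in(0,1)$ is allowed, and the regret of each single round is bounded.
\item The proof does not use optimism. It covers every exploration coefficient in $[0,\gamma_t]$, including the greedy rule.
\end{itemize}

\section{Related Work}

The closest work is that of \citet{wang2023}, to whom the algorithm and Eq.~\eqref{eq:original} are due. We keep their plan of combining a confidence bound with eigenvalue growth, which in regression goes back at least to \citet{lai1982}. Their second algorithm, ConLinUCB-MCR, is analyzed by the standard elliptical potential argument, and we do not revisit it.

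Confidence ellipsoids for linear bandits were obtained by \citet{abbasi2011} through the method of mixtures \citep{robbins1970}. Mixing the exponentiated squared loss over the parameter shortens the derivation, since bias and noise need not be separated \citep{flynn2023,kirschner2025}. Our Lemma~\ref{lem:conf} and its proof follow these works and are not new.

Later papers on conversational bandits prove linear growth of the design matrix for dueling feedback \citep{yang2024}, smoothed key-terms \citep{liu2025} and hybrid feedback \citep{zou2026}, in each case after a burn-in period. The shortest standard way we know to obtain such growth from random exploration is the matrix Chernoff bound \citep{tropp2012}, used for example by \citet{amani2019}. It applies to any bounded sampling distribution, but it too depends on trace inequalities for matrix exponentials. Our Lemma~\ref{lem:count} uses the small support of the distribution instead. It combines the classical scalar Chernoff argument with a comparison of Gram matrices that is familiar from deterministic exploration along a basis \citep{rusmevichientong2010}. Eigenvalue growth is also known to make optimism unnecessary in other settings \citep{bastani2021,benyahmed2026}. What we add is the reduction to counts for ConLinUCB-BS and the absorption of the burn-in into the confidence radius.

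\section{Problem Settings}

We work in the model of \citet{wang2023}. Each arm $a$ in a finite set $\cA$ has a unit feature vector $\bx_a\in\mathbb R^d$. The user has a fixed unknown preference vector $\bth^*$ with $\norm{\bth^*}_2\le1$. In round $t$ the agent picks $a_t$ from a given set $\cA_t\subseteq\cA$, and observes a reward in $[0,1]$ with mean $\bx_{a_t}^\top\bth^*$. If $a_t^*$ is a best arm in $\cA_t$, the instantaneous and cumulative regrets are
\[
R_t=(\bx_{a_t^*}-\bx_{a_t})^\top\bth^*\in[0,1],\qquad R(T)=\sum_{t=1}^TR_t\,.
\]

Each key-term $k$ in a finite set $\cK$ has a feature vector $\tx_k$. It is a convex combination of arm features, so $\norm{\tx_k}_2\le1$. A conversation about $k$ returns feedback with mean $\tx_k^\top\bth^*$.

Conversations take place at a rate $b\in(0,1)$. Let $n_t$ be the number held before $a_t$ is chosen. Since $bt$ need not be an integer, we allow any deterministic schedule with $|n_t-bt|\le1$, such as $n_t=\lfloor bt\rfloor$.\footnote{The text and proofs of \citet{wang2023} take the number of conversations to be $bt$. Their per-round formula $\lfloor bt-b(t-1)\rfloor$, read literally, would give none. The rounding $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ is the one used by \citet{liu2025}.}

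We list the observations of both kinds in the order in which they arrive, as pairs $(\bz_j,y_j)$ of a feature vector and a response $y_j=\bz_j^\top\bth^*+\eta_j$. Let $\cF_j$ be generated by the first $j$ pairs. The noise is 1-sub-Gaussian in the usual conditional sense:
\begin{equation}\label{eq:noise}
\mathbb E\big[e^{s\eta_j-s^2/2}\,\big|\,\cF_{j-1},\bz_j\big]\le1\qquad\text{for all }s\in\mathbb R\,.
\end{equation}
When it chooses $a_t$, the agent holds $m_t=t-1+n_t\le(1+b)t$ observations.

\section{Algorithm and Theoretical Analysis}

We recall the algorithm of \citet{wang2023} in two parts, and then state the results.

\subsection{The ConLinUCB Framework}

Fix $\beta>0$, and write $\ell_m(\bth)=\sum_{j\le m}(y_j-\bz_j^\top\bth)^2$ and $\norm{\bx}_{\bM}^2=\bx^\top\bM\bx$. The estimate and the design matrix of round $t$ are
\[
\bth_t=\mathop{\arg\min}_{\bth\in\mathbb R^d}\ \ell_{m_t}(\bth)+\beta\norm{\bth}_2^2\,,\qquad
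\bM_t=\beta\bI+\sum_{j\le m_t}\bz_j\bz_j^\top\,,
\]
and the agent recommends
\begin{equation}\label{eq:ucb}
a_t\in\mathop{\arg\max}_{a\in\cA_t}\ \bx_a^\top\bth_t+\alpha_t\norm{\bx_a}_{\bM_t^{-1}}\,.
\end{equation}
Fix $\delta\in(0,1)$ and define
\[
\gamma_t=\sqrt{2\log\frac2\delta+d\log\Big(1+\frac{(1+b)t}{\beta d}\Big)}+\sqrt\beta\,.
\]
The original coefficient $\alpha_t$ is this expression with $\log\frac1\delta$ in place of $\log\frac2\delta$. We assume only that $0\le\alpha_t\le\gamma_t$. This covers the original algorithm whether it is run with confidence parameter $\delta$ or $\delta/2$.

\subsection{Key-terms from a Barycentric Spanner (ConLinUCB-BS)}

\begin{definition}[\citealp{awerbuch2008}]
Key-terms $k_1,\dots,k_d$ form a barycentric spanner $\cB$ of $\cK$ if every $\tx_k$ is a linear combination of $\tx_{k_1},\dots,\tx_{k_d}$ with coefficients in $[-1,1]$.
\end{definition}

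ConLinUCB-BS draws the key-terms of its conversations independently and uniformly from $\cB$. The key-term features are assumed to span $\mathbb R^d$, so the features of $\cB$ are a basis. Hence
\begin{equation}\label{eq:lambda}
\lB:=\lambda_{\min}\Big(\frac1d\sum_{i=1}^d\tx_{k_i}\tx_{k_i}^\top\Big)\quad\text{satisfies}\quad 0<d\lB\le1\,,
\end{equation}
where the upper bound holds because the matrix has trace at most $1$.

\subsection{Theoretical Analysis}

The proofs of Lemmas~\ref{lem:conf}--\ref{lem:count} and Theorem~\ref{thm:main} are in the Appendix. They use the following inequality of \citet{ville1939}: if $(Z_m)_{m\ge0}$ is a nonnegative supermartingale with $Z_0=1$, then
\begin{equation}\label{eq:ville}
\mathbb P\big(Z_m\le 2/\delta\text{ for all }m\big)\ge1-\delta/2\,.
\end{equation}
This is Markov's inequality for the process stopped when it first exceeds $2/\delta$.

The first lemma is the standard confidence ellipsoid.

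\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/2$, for all $t\ge1$,
\[
\norm{\bth_t-\bth^*}_{\bM_t}\le\gamma_t\,.
\]
\end{lemma}

The second lemma comes from counting key-terms, and holds from the first round on.

\begin{lemma}\label{lem:count}
For ConLinUCB-BS, with probability at least $1-\delta/2$, for all $t\ge1$,
\[
\lambda_{\min}(\bM_t)\ge\frac58\,b\lB t-\log\frac{4d}{\delta}\,.
\]
\end{lemma}

Together they give the regret bound.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\beta>0$, and run ConLinUCB-BS with any coefficients $\alpha_t\in[0,\gamma_t]$. With probability at least $1-\delta$, we have $R_t\le2\gamma_t\sqrt{2/(b\lB t)}$ for all $t\ge1$, and, for all $T\ge1$,
\[
R(T)\le4\sqrt{\frac{2T}{b\lB}}\Bigg(\sqrt{2\log\frac2\delta+d\log\Big(1+\frac{(1+b)T}{\beta d}\Big)}+\sqrt\beta\Bigg)\,.
\]
\end{theorem}

The right-hand side is the first line of Eq.~\eqref{eq:original}. The second line of Eq.~\eqref{eq:original} is positive, so Theorem~\ref{thm:main} implies the original theorem with all of its constants. For fixed $b$, $\beta$ and $\delta$ the bound is $O(\sqrt{dT\log T/\lB})$. This is the rate $O(d\sqrt{T\log T})$ reported by \citet{wang2023} when $\lB$ is of order $1/d$.

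Both the original proof and ours use $R_t\le1$. If rewards are not confined to $[0,1]$, we still have $R_t\le2$, and Eq.~\eqref{eq:original} still follows. Indeed, Lemma~\ref{lem:count} gives $\lambda_{\min}(\bM_t)\ge b\lB t/2$ for $t\ge t_1=8\log(4d/\delta)/(b\lB)$, so Eq.~\eqref{eq:round} below gives the same bound on $R_t$ for these rounds. The earlier rounds cost at most $2t_1$, which is less than the second line of Eq.~\eqref{eq:original}.

\section{Conclusion}

We derived the regret bound of ConLinUCB-BS from two scalar supermartingales. Counting the $d$ key-terms of the spanner replaces matrix concentration, and charging the shortfall to the confidence radius removes the burn-in period along with its additive cost. One could ask whether the second step also removes the burn-in terms under dueling or hybrid feedback \citep{yang2024,zou2026}.

\appendix

\section{Proof of Lemma~\ref{lem:conf}}

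\begin{proof}
For fixed $\bth$, the $j$-th term of $\frac12(\ell_m(\bth^*)-\ell_m(\bth))$ equals $s\eta_j-s^2/2$ with $s=\bz_j^\top(\bth-\bth^*)$. By Eq.~\eqref{eq:noise} and Tonelli's theorem, the Gaussian average
\[
G_m=\Big(\frac{\beta}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}\exp\Big(\frac{\ell_m(\bth^*)-\ell_m(\bth)-\beta\norm{\bth}_2^2}{2}\Big)\,\mathrm d\bth
\]
is therefore a nonnegative supermartingale with $G_0=1$.

The ridge objective $\ell_{m_t}(\bth)+\beta\norm{\bth}_2^2$ equals its minimum plus $\norm{\bth-\bth_t}_{\bM_t}^2$. Using this at $\bth$ and at $\bth^*$, and integrating, we get
\[
G_{m_t}=\det(\bM_t/\beta)^{-1/2}\exp\Big(\frac{\norm{\bth_t-\bth^*}_{\bM_t}^2-\beta\norm{\bth^*}_2^2}{2}\Big)\,.
\]
By Eq.~\eqref{eq:ville}, with probability at least $1-\delta/2$, for all $t$,
\[
\norm{\bth_t-\bth^*}_{\bM_t}^2\le\beta+2\log\frac2\delta+\log\det(\bM_t/\beta)\le\gamma_t^2\,.
\]
The last step is the AM--GM inequality for the eigenvalues of $\bM_t/\beta$, whose mean is at most $1+(1+b)t/(\beta d)$.
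\end{proof}

\section{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Let $N_i(n)$ be the number of times $k_i$ is drawn in the first $n$ conversations. Each draw multiplies $e^{-N_i}$ by an independent factor with mean $1-(1-e^{-1})/d\le e^{-5/(8d)}$, since $1-e^{-1}>\frac58$. Hence
\[
H_n=\frac1d\sum_{i=1}^d\exp\Big(\frac{5n}{8d}-N_i(n)\Big)
\]
is a nonnegative supermartingale with $H_0=1$. By Eq.~\eqref{eq:ville}, with probability at least $1-\delta/2$, we have $N_i(n)\ge\frac{5n}{8d}-\log\frac{2d}{\delta}$ for all $i$ and $n$.

The conversations alone give $\bM_t\succeq\big(\min_iN_i(n_t)\big)\sum_{i=1}^d\tx_{k_i}\tx_{k_i}^\top$. On the event above, it follows that
\[
\lambda_{\min}(\bM_t)\ge d\lB\min_iN_i(n_t)\ge\frac58\lB(bt-1)-d\lB\log\frac{2d}{\delta}\ge\frac58\,b\lB t-\log\frac{4d}{\delta}\,,
\]
where the last step uses Eq.~\eqref{eq:lambda} and $\frac58<\log2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

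\begin{proof}
With probability at least $1-\delta$, the conclusions of both lemmas hold. Fix $t$ and write $\mu_t=\lambda_{\min}(\bM_t)$. The widths $u=\norm{\bx_{a_t}}_{\bM_t^{-1}}$ and $u^*=\norm{\bx_{a_t^*}}_{\bM_t^{-1}}$ are at most $1/\sqrt{\mu_t}$. We have
\begin{equation}\label{eq:round}
\begin{aligned}
R_t&=(\bx_{a_t^*}-\bx_{a_t})^\top(\bth^*-\bth_t)+(\bx_{a_t^*}-\bx_{a_t})^\top\bth_t\\
&\le\gamma_t(u^*+u)+\alpha_t(u-u^*)\\
&=(\gamma_t-\alpha_t)u^*+(\gamma_t+\alpha_t)u\ \le\ \frac{2\gamma_t}{\sqrt{\mu_t}}\,,
\end{aligned}
\end{equation}
where the first inequality uses Cauchy--Schwarz, Lemma~\ref{lem:conf} and Eq.~\eqref{eq:ucb}, and the second uses $\gamma_t\pm\alpha_t\ge0$.

Since $d\log(1+x/d)\ge\log x$ for $x>0$ and $\beta\ge\log\beta$, the radius satisfies
\[
\gamma_t^2\ge2\log\frac2\delta+\log\frac t\beta+\log\beta\ge\log\frac{4t}{\delta}\,.
\]
Therefore $\frac58b\lB t\le\mu_t+\gamma_t^2$. For $t\ge d$ this follows from Lemma~\ref{lem:count}, and for $t<d$ it holds because $\lB t\le1\le\gamma_t^2$. Multiplying by $R_t^2$, and using Eq.~\eqref{eq:round} and $0\le R_t\le1$, we obtain
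\[
\frac58\,b\lB t\,R_t^2\le\mu_tR_t^2+\gamma_t^2R_t^2\le4\gamma_t^2+\gamma_t^2\,.
\]
This says that $R_t\le2\gamma_t\sqrt{2/(b\lB t)}$. Summing over $t\le T$, with $\gamma_t\le\gamma_T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, gives $R(T)\le4\gamma_T\sqrt{2T/(b\lB)}$.
\end{proof}

\end{document}
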